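\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Th{\Theta}
\def\ep{\epsilon}
\def\La{\Lambda}
\def\cT{{\mathcal T}}
\def\cK{{\mathcal K}}
\def\vol{\operatorname{vol}}

\begin{document}
\title{Sharp constants in tensor product approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many products $u^1(x_1)\cdots u^d(x_d)$ are needed to approximate, with arbitrary accuracy, every trigonometric polynomial with frequencies in the hyperbolic cross $\Gamma(N)$. For $d\ge3$ the answer is $(\kappa_d+o(1))N^{(d-1)/d}$ with an explicit constant $\kappa_d$. We also solve this problem for polynomials of a given total degree. As a consequence we find the exact constant in the exponential rate of best multilinear approximation of functions analytic in a product of strips. For functions with bounded mixed derivative of order $r$ we find the exact $L_2$ asymptotics of the error of linear methods, and we determine the constant for nonlinear methods up to a factor subexponential in $r$.
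\end{abstract}

\section{Introduction}

This paper is about the constants in approximation by sums of products of univariate functions. All functions are real and $2\pi$-periodic in each variable. Norms and convolutions are taken with respect to the normalized Lebesgue measure. Unless stated otherwise, $d\ge3$. Let $\Sigma_M$ be the set of sums of $M$ products $u^1(x_1)\cdots u^d(x_d)$, $u^i\in L_p$, and let
$$
\Th_M(f)_p:=\inf_{g\in\Sigma_M}\|f-g\|_p,\qquad \Th_M(F)_p:=\sup_{f\in F}\Th_M(f)_p .
$$
For $r>0$ the class of functions with bounded mixed derivative is
$$
W^r_q:=\{F_r*\varphi:\|\varphi\|_q\le1\},\qquad F_r(x):=\prod_{i=1}^d\Big(1+2\sum_{k=1}^\infty k^{-r}\cos(kx_i-\pi r/2)\Big).
$$

Temlyakov \cite{T} proved that $\Th_M(W^r_2)_2\ll M^{-rd/(d-1)}$. Bazarkhanov and Temlyakov \cite{BT} obtained the same exponent in $L_p$, $2<p<\infty$, for $r>(d-1)/d$, with an additional logarithmic factor. They also introduced the quantity $\Th^b_M$, in which the factors must satisfy $\|u^i\|_p\le b\|f\|_p^{1/d}$, and showed that $\Th^b_M(W^r_\infty)_1\gg(M\ln M)^{-rd/(d-1)}$. Malykhin \cite{M} removed both the restriction and the logarithm from this lower bound. Thus
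\begin{equation}\label{1.1}
\Th_M(W^r_q)_p\asymp M^{-\frac{rd}{d-1}},\qquad 1\le p\le2\le q\le\infty .
\end{equation}

The upper bounds in \cite{BT} begin by spending enough products to make the error zero on the polynomials with frequencies in a hyperbolic cross. We ask how many products this really takes. For a finite set $Q\subset\Z^d$ that is invariant under sign changes of the coordinates, let $T(Q)$ be the space of real trigonometric polynomials with frequencies in $Q$, and let $T(Q)_\infty$ be its unit ball in $L_\infty$. Define
$$
R(Q):=\min\{M:\ \Th_M(t)_2=0\ \text{ for all } t\in T(Q)\}.
$$
In the language of tensors this is the largest border rank in $T(Q)$. Rectangular Fourier sums take products to products, so any $L_p$ norm gives the same number. Hence, for all $f\in L_p$,
\begin{equation}\label{1.2}
\Th_M(f)_p\le\inf_{t\in T(Q)}\|f-t\|_p,\qquad M\ge R(Q).
\end{equation}
The hyperbolic cross is
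$$
\Gamma(N):=\{k\in\Z^d:\ \bar k_1\cdots\bar k_d\le N\},\qquad \bar k_i:=\max(1,|k_i|).
$$
We write $A\sim B$ if $A/B\to1$. Our main result is the following.

\begin{Theorem}\label{T1.1}
We have
$$
R(\Gamma(N))\sim\kappa_dN^{\frac{d-1}{d}},\qquad
\kappa_d:=\frac{2^{d-1}}{d}\max_{t\ge0}\,e^{-t/d}\sum_{j=0}^{d-1}\frac{t^j}{j!}.
$$
Moreover, if $0<\eta<1$, $N\ge N_0(\eta,d)$ and $M\le(1-\eta)\kappa_dN^{(d-1)/d}$, then
$$
\Th_M(T(\Gamma(N))_\infty)_1\ge e^{-C(d)/\eta}.
$$
\end{Theorem}

For instance,
$$
\kappa_3=4(3+2\sqrt2)e^{-(2+2\sqrt2)/3}=4.66\dots
$$
The usual method, which groups the harmonics along the variable with the largest frequency, gives $36$ in place of $\kappa_3$. The formula is false for $d=2$. It would give $\kappa_2=2e^{-1/2}$, whereas $T(\Gamma(N))$ contains polynomials of rank about $2N^{1/2}$.

The constant $\kappa_d$ has a geometric meaning. Call a set \emph{admissible} if it has the form
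$$
\Omega=\{y\in[0,\infty)^d:\ \psi_1(y_1)+\dots+\psi_d(y_d)\le1\},
$$
where the $\psi_i$ are nondecreasing real functions and $\psi_i(0)=-\infty$ is allowed. For real $n>0$ put $Q_n(\Omega):=\{k\in\Z^d:(|k_1|,\dots,|k_d|)\in n\Omega\}$, and let
\begin{equation}\label{1.3}
D(\Omega):=\sup_{a_1,\dots,a_d>0}\frac{\vol\big(\Omega\cap\prod_{i}[0,a_i]\big)}{a_1+\dots+a_d}.
\end{equation}
The set $H:=\{y:y_1\cdots y_d\le1\}$ is admissible, and we shall see that $\kappa_d=2^{d-1}D(H)$.

\begin{Theorem}\label{T1.2}
For a bounded admissible set $\Omega$ of positive volume,
$$
R(Q_n(\Omega))\sim2^{d-1}D(\Omega)\,n^{d-1}.
$$
\end{Theorem}

In Section 4 we apply these results to function classes. Let $\Th^{\rm lin}_M(F)_2$ be the infimum of $\sup_{f\in F}\|f-Af\|_2$ over the linear operators $A$ on $L_2$ whose range lies in the closure of $\Sigma_M$. Clearly $\Th_M(F)_2\le\Th^{\rm lin}_M(F)_2$.

\begin{Theorem}\label{T1.3}
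{\rm (i)} For every $r>0$,
$$
\Th^{\rm lin}_M(W^r_2)_2\sim(\kappa_d/M)^{\frac{rd}{d-1}},\qquad M\to\infty.
$$
{\rm (ii)} Let $r\ge1$ and $1\le p\le q\le\infty$, $p<\infty$, $q>1$. Then for all sufficiently large $M$
$$
e^{-C(d)\sqrt r}\,(\kappa_d/M)^{\frac{rd}{d-1}}\le\Th_M(W^r_q)_p\le C(d,p,q)\,r^d\,(\kappa_d/M)^{\frac{rd}{d-1}}.
$$
\end{Theorem}

Relation (\ref{1.1}) says that the number of products needed for an error $\ep$ is of order $\ep^{-(d-1)/(rd)}$. By part (ii), the lower and upper asymptotic constants in this order both equal $\kappa_d(1+O(r^{-1/2}))$.

For analytic functions the gap disappears. Let $A^h$ be the class of functions that extend holomorphically to $\{|\operatorname{Im}z_i|<h,\ i=1,\dots,d\}$ and are bounded there by $1$. Put
$$
\mu_d:=\max_{a>0}\frac{1}{d\cdot d!\,a}\sum_{j=0}^d(-1)^j\binom dj(1-ja)_+^d .
$$

\begin{Theorem}\label{T1.4}
For $h>0$ and $1\le p\le\infty$,
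$$
\ln\Th_M(A^h)_p\sim-\frac h2\Big(\frac M{\mu_d}\Big)^{\frac1{d-1}},\qquad M\to\infty.
$$
\end{Theorem}

Here $\mu_3=0.0748\dots$, so for $d=3$ the right-hand side is $-(1.827\dots)h\sqrt M$. Grouping the harmonics along one variable gives only $-h\sqrt{M/2}$.

Our upper bounds come from a limit in which large products cancel. One might therefore expect a worse constant under the restriction on the factors used in \cite{BT}. In Section 5 we show that the upper bound of Theorem \ref{T1.3}(i) holds for $\Th^b_M(W^r_2)_2$ with every $b>0$.

To our knowledge, sharp constants were previously known only for parallelepipeds, that is, for full tensor spaces. A generic complex tensor of format $s\times\dots\times s$ has rank $\sim s^{d-1}/d$; see Strassen \cite{S1} and Lickteig \cite{L} for $d=3$, and \cite{AOP}, \cite{BC} for general $d$. The closest result to ours is the recent theorem of Buczy\'nski and Micha\l ek \cite{BM}, that the maximal real rank in the format $as\times bs\times cs$ is $\sim\frac{abc}{a+b+c}s^2$.

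We use several known ideas. Lemma \ref{L3.4} is a $d$-variate version of the amplification argument of \cite{BM}. Lemma \ref{L3.2} adapts the stationarity argument of \AA dlandsvik \cite{A} and of Blomenhofer and Casarotti \cite{BC}. The scaling in Lemma \ref{L3.3} is Strassen's combinatorial degeneration \cite{S2}. The new points are an asymptotically sharp interpolation theorem on an arbitrary set of indices (Lemmas \ref{L3.1} and \ref{L3.2}) and the observation that, since this interpolation is linear, scaling removes all the unwanted coefficients outside an admissible set. The lower bound rests on Warren's theorem, as in \cite{M}, and on volume estimates of the kind developed by Kashin and Temlyakov (see \cite{DTU}).

\section{The lower bound}

We need three known facts.

\emph{Warren's theorem} \cite{W}. If $l\ge\nu$, then $l$ real polynomials of degree at most $d$ in $\nu$ variables realize at most $(4edl/\nu)^\nu$ sign vectors in $\{-1,1\}^l$.

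\emph{\v Sid\'ak's inequality} \cite{Si}. For centered jointly Gaussian variables $\xi_j$ and $c>0$ one has ${\mathbb P}(\max_j|\xi_j|\le c)\ge\prod_j{\mathbb P}(|\xi_j|\le c)$.

\emph{The Marcinkiewicz--Zygmund theorem} (see \cite{BT}, Theorem 4.1). Let $G$ be the uniform grid with $16l$ points in each variable. For trigonometric polynomials $t$ of order at most $2l$ in each variable,
\begin{equation}\label{2.1}
\|t\|_\infty\le C(d)\max_{x\in G}|t(x)|,\qquad \sum_{x\in G}|t(x)|\le C(d)|G|\,\|t\|_1 .
\end{equation}

Let $B$ be the unit ball of a $V$-dimensional Euclidean space. Recall that $\vol B\le(2\pi e/V)^{V/2}$.

\begin{Lemma}\label{L2.1}
Let $\Phi:\R^\nu\to\R^V$, $1\le\nu\le V$, be a polynomial map of degree at most $d$. For $0<\ep\le1$ the set $\Phi(\R^\nu)\cap2B$ can be covered by $C(d)^V\ep^{-\nu}$ balls of radius $\ep$.
\end{Lemma}

\begin{proof}
Partition $\R^V$ into half-open cubes of side $V^{-1/2}$. The cubes that meet $2B$ lie in $3B$, so there are at most $C^V$ of them. Divide one such cube into $L^V$ cubes of diameter $1/L$, where $L=\lceil1/\ep\rceil$. If $\Phi(u)$ lies in the big cube, the small cube containing it is determined by the truth values of $VL$ inequalities of the form $\Phi_j(u)\ge c$. Choose one $u$ for each small cube that meets $\Phi(\R^\nu)$. After a slight decrease of all the thresholds $c$, these points give distinct sign vectors without zeros. By Warren's theorem their number is at most $(4edVL/\nu)^\nu$. It remains to use $(V/\nu)^\nu\le e^V$.
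\end{proof}

Let $\Omega$ be an admissible set for which the supremum in (\ref{1.3}) is positive and is attained at $(a_1,\dots,a_d)$. Put
$$
X_n:=T\big(\{k\in Q_n(\Omega):\ 1\le|k_i|\le a_in,\ i=1,\dots,d\}\big).
$$

\begin{Theorem}\label{T2.1}
Let $0<\eta<1$, $n\ge n_0(\eta,\Omega)$ and $M\le(1-\eta)2^{d-1}D(\Omega)n^{d-1}$. Let $S:X_n\to X_n$ be a linear operator of norm at most $1$ in $L_2$. Then there is $f\in X_n$ such that
$$
\|f\|_\infty\le1,\qquad\|Sf\|_\infty\le1,\qquad\Th_M(f)_1\ge e^{-C(\Omega)/\eta}.
$$
\end{Theorem}

\begin{proof}
In this proof $c$ and $C$ denote positive constants that depend only on $\Omega$. We regard $X_n$ as a Euclidean space with the $L_2$ norm and denote by $P$ the Fourier projection onto it. The set $\Omega\cap\prod[0,a_i]$ is bounded and closed under decreasing the coordinates, hence Jordan measurable. Therefore
$$
V:=\dim X_n\sim2^dD(\Omega)(a_1+\dots+a_d)n^d .
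$$
We may assume $M\ge1$. For $g\in\Sigma_M$ the projection $Pg$ depends only on the Fourier coefficients of the factors at the frequencies $1\le|k_i|\le a_in$. Thus $P\Sigma_M$ is the image of a polynomial map of degree $d$ in $\nu$ real variables, and for large $n$
\begin{equation}\label{2.2}
\nu\le2Mn(a_1+\dots+a_d)\le(1-\eta/2)V .
\end{equation}
Take the grid $G$ from (\ref{2.1}) with $l=\lceil n\max a_i\rceil$. Then $|G|\le CV$.

First, we estimate the volume of
$$
\cK:=\{f\in X_n:\ \|f\|_\infty\le1,\ \|Sf\|_\infty\le1\}\subset B.
$$
Let $\xi$ be a centered Gaussian vector in $X_n$ with covariance $V^{-1}I$. Since $|f(x)|\le V^{1/2}\|f\|_2$ on $X_n$, the $2|G|$ variables $\xi(x)$ and $(S\xi)(x)$, $x\in G$, have variances at most $1$. By (\ref{2.1}) and \v Sid\'ak's inequality, ${\mathbb P}(\xi\in\cK)\ge c^V$. The density of $\xi$ does not exceed $(V/2\pi)^{V/2}$, whence
\begin{equation}\label{2.3}
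\vol\cK\ge c^V\vol B .
\end{equation}

Second, we construct a set $Y\subset X_n$ with
\begin{equation}\label{2.4}
|Y|\le C^V,\qquad\{Pw:\ \|w\|_1\le1\}\subset Y+B .
\end{equation}
Let $\{\phi\}$ be an orthonormal basis of $X_n$. For $z\in\R^G$ put
$$
P_Gz:=\sum_\phi\Big(\frac1{|G|}\sum_{x\in G}z_x\phi(x)\Big)\phi .
$$
The basis is also orthonormal on the grid, so $\|P_Gz\|_2\le\max|z_x|$ by Bessel's inequality. Given $w$ with $\|w\|_1\le1$, let $t$ be its de la Vall\'ee Poussin mean of order $2l-1$ in each variable. Then $\|t\|_1\le3^d$ and $Pw=Pt=P_G(t|_G)$. Round the numbers $t(x)$, $x\in G$, towards zero to integers $z_x$. Then $\|Pw-P_Gz\|_2\le1$, and $\sum|z_x|\le C|G|$ by (\ref{2.1}). There are at most $C^{|G|}$ such integer vectors, which proves (\ref{2.4}).

Now suppose that $\Th_M(f)_1<\ep\le1$ for all $f\in\cK$. By (\ref{2.4}), each $f\in\cK$ is within $L_2$ distance $\ep$ of one of the sets $(P\Sigma_M+\ep y)\cap2B$, $y\in Y$. Lemma \ref{L2.1} applies to each of these sets. Hence $\cK$ is covered by $C^V\ep^{-\nu}$ balls of radius $2\ep$. Comparing volumes and using (\ref{2.2}) and (\ref{2.3}), we get $c^V\le C^V\ep^{\eta V/2}$, that is, $\ep\ge e^{-C/\eta}$. The theorem follows on increasing $C$.
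\end{proof}

\begin{Remark}\label{R2.1}
Under the assumptions of Theorem \ref{T2.1}, the set $P\Sigma_M$ is not dense in $X_n$. This follows from (\ref{2.2}) and Lemma \ref{L2.1} with $\ep\to0$.
\end{Remark}

\section{Upper bounds. Proofs of Theorems \ref{T1.1} and \ref{T1.2}}

We start with tensors of a fixed size. Let $[s]:=\{1,\dots,s\}$. We identify the Euclidean space $(\R^s)^{\otimes d}$ with the space of functions on $[s]^d$. For a nonempty set $\La\subset[s]^d$, we denote by $\R^\La$ the space of functions on $\La$, extended by zero when necessary. The discrete analog of (\ref{1.3}) is
$$
D(\La):=\max_{\emptyset\ne A_i\subset[s]}\frac{|\La\cap(A_1\times\dots\times A_d)|}{|A_1|+\dots+|A_d|}.
$$
Let $E(\La)\subset\R^\La$ be the space of functions of the form $\alpha(t)=\alpha^1(t_1)+\dots+\alpha^d(t_d)$, $t\in\La$.

\begin{Lemma}\label{L3.1}
For every nonempty $\La'\subset\La$,
$$
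|\La'|\le\big(D(\La)+ds^{d-2}\big)\dim E(\La').
$$
\end{Lemma}

\begin{proof}
Choose $\La'$ with the largest ratio $\lambda:=|\La'|/e$, where $e:=\dim E(\La')$. We may assume $\lambda>D(\La)$. Let $A_i$ be the projection of $\La'$ to the $i$th axis. The space $E(\La')$ contains all functions of $t_i$, so $|A_i|\le\min(s,e)$.

For $u\in A_i$ consider the slice $\{t\in\La':t_i=u\}$, and let $\La''$ be its complement in $\La'$. The indicator of the slice belongs to $E(\La')$ and vanishes on $\La''$. Hence $\dim E(\La'')\le e-1$ and $|\La''|\le\lambda(e-1)$. Thus every slice has at least $\lambda$ points.

Next we bound the kernel of the map $(\alpha^1,\dots,\alpha^d)\mapsto\alpha$ from $\bigoplus_i\R^{A_i}$ onto $E(\La')$. Fix $i$, and regard the slices as subsets of $\prod_{l\ne i}A_l$. If the slices of $u$ and $u'$ intersect, then $\alpha^i(u)=\alpha^i(u')$ on the kernel. Therefore $\alpha^i$ is determined by its values on a maximal family of points with disjoint slices. Such a family has at most
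$$
\lambda^{-1}\prod_{l\ne i}|A_l|\le\lambda^{-1}s^{d-2}e
$$
members. It follows that $\sum|A_i|\le e+d\lambda^{-1}s^{d-2}e$, and so
$$
\lambda e=|\La'|\le D(\La)\sum|A_i|\le D(\La)e+ds^{d-2}e .
$$
This proves the lemma.
\end{proof}

For a tuple $a=(a^1,\dots,a^d)$ of nonzero vectors in $\R^s$ put
$$
\cT^i(a):=a^1\otimes\dots\otimes a^{i-1}\otimes\R^s\otimes a^{i+1}\otimes\dots\otimes a^d,\qquad\cT(a):=\sum_{i=1}^d\cT^i(a).
$$
Thus $\cT(a)$ is the tangent space to the set of products at $a^1\otimes\dots\otimes a^d$. The following interpolation result is the key step.

\begin{Lemma}\label{L3.2}
For every $\La$ there are tuples $a_1,\dots,a_L$ with
\begin{equation}\label{3.1}
L\le D(\La)+2ds^{d-2}
\end{equation}
such that each function on $\La$ is the restriction of an element of $\cT(a_1)+\dots+\cT(a_L)$.
\end{Lemma}

\begin{proof}
Write $E:=E(\La)$ and $\lambda:=D(\La)+ds^{d-2}$. If $a^i=e^{\alpha^i}$ coordinatewise and $\alpha(t)=\sum\alpha^i(t_i)$, then the restriction of $\cT(a)$ to $\La$ is $e^\alpha E$. Put $w_0:=0$ and
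$$
w_j:=\max_{\alpha_1,\dots,\alpha_j\in E}\dim(e^{\alpha_1}E+\dots+e^{\alpha_j}E),\qquad\delta_j:=w_j-w_{j-1}.
$$
It is enough to prove that $w_j=|\La|$ for some $j\le\lambda+ds$.

Let $j\ge1$. Call $(\alpha_0,\dots,\alpha_j)\in E^{j+1}$ regular if, for each $l\le j+1$, any $l$ of the spaces $E_\nu:=e^{\alpha_\nu}E$ span a space of dimension $w_l$. The relevant minors are analytic functions of the $\alpha_\nu$, so the regular tuples form an open dense set. For a regular tuple and $\nu\ne\nu'$, the spaces
\begin{equation}\label{3.2}
K_\nu:=E_\nu\cap\sum_{l\ne\nu}E_l\ \supset\ E_\nu\cap\sum_{l\ne\nu,\nu'}E_l
\end{equation}
have dimensions $\dim E-\delta_{j+1}$ and $\dim E-\delta_j$, respectively. Hence
$$
ds\ge\dim E=\delta_1\ge\delta_2\ge\dots\ge0 .
$$
Consequently there is a $j$ with $\lfloor\lambda\rfloor\le j\le\lfloor\lambda\rfloor+ds$ and $\delta_{j+1}=\delta_j$. We fix this $j$ and a regular tuple, and show that $w_j=|\La|$.

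The inclusion (\ref{3.2}) is now an equality throughout a product neighborhood of our tuple. Its right-hand side does not involve $\alpha_{\nu'}$. Varying the $\alpha_l$ one at a time, we see that in this neighborhood $K_\nu$ does not depend on any $\alpha_l$ with $l\ne\nu$. Replace all these $\alpha_l$ by $\alpha_l-\beta$, where $\beta\in E$ is small. We obtain, for the original tuple,
$$
e^\beta K_\nu\subset\sum_{l\ne\nu,\nu'}E_l .
$$
Differentiation at $\beta=0$ gives the same inclusion for $\beta_1\cdots\beta_dK_\nu$ with any $\beta_1,\dots,\beta_d\in E$. The indicator of a point of $\La$ is such a product $\beta_1\cdots\beta_d$. Therefore, if $S_\nu\subset\La$ is the union of the supports of the elements of $K_\nu$, then
$$
\R^{S_\nu}\subset\sum_{l\ne\nu,\nu'}E_l\qquad\text{for all }\nu'\ne\nu.
$$
For $S:=S_0\cup\dots\cup S_j$ this gives
\begin{equation}\label{3.3}
\R^S\subset\sum_{l\ne\nu}E_l,\qquad\nu=0,\dots,j.
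\end{equation}

Suppose that $\La':=\La\setminus S$ is nonempty. Let $x_l\in E_l$, and assume that $x_0+\dots+x_j$ vanishes on $\La'$. By (\ref{3.3}) each $x_\nu$ belongs to $K_\nu$, and so it vanishes on $\La'$. Thus the restrictions of $E_0,\dots,E_j$ to $\La'$ form a direct sum, and
$$
(j+1)\dim E(\La')\le|\La'|.
$$
Since $j+1>\lambda$, this contradicts Lemma \ref{L3.1}. Hence $S=\La$, and (\ref{3.3}) gives $w_j=|\La|$.
\end{proof}

Lemma \ref{L3.2} gives no information about the interpolant outside $\La$. For sets of a special form we can make it as small there as we wish.

\begin{Lemma}\label{L3.3}
Let $\La=\{t\in[s]^d:\gamma_1(t_1)+\dots+\gamma_d(t_d)\le1\}$ with real $\gamma_i$, and let $\ep>0$. There are tuples $a_1,\dots,a_L$ of unit vectors, with $L$ satisfying (\ref{3.1}), and linear maps $B^i_l:\R^\La\to\cT^i(a_l)$ such that
$$
\Big\|x-\sum_{l=1}^L\sum_{i=1}^dB^i_lx\Big\|\le\ep\|x\|,\qquad x\in\R^\La .
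$$
\end{Lemma}

\begin{proof}
By Lemma \ref{L3.2} there is a linear map $A:\R^\La\to\sum_l\cT(a_l)$ such that $Ax=x$ on $\La$. Put $\gamma(t):=\sum\gamma_i(t_i)$, and choose $\delta>0$ such that $\gamma\ge1+\delta$ outside $\La$. Let $U$ be the operator of multiplication by $e^{-\tau\gamma}$, $\tau>0$. Then $UAU^{-1}x$ coincides with $x$ on $\La$, and its norm outside $\La$ is at most
$$
e^{-\tau(1+\delta)}\|A\|e^\tau\|x\|=e^{-\tau\delta}\|A\|\,\|x\|.
$$
For large $\tau$ this does not exceed $\ep\|x\|$. Since $e^{-\tau\gamma}$ is a product, $U\cT(a_l)=\cT(a_l')$ for some tuples $a_l'$ of unit vectors. It remains to write $UAU^{-1}$ as a sum of linear maps into the spaces $\cT^i(a'_l)$.
\end{proof}

We now replace each index by a block of $J$ indices. We identify $(\R^s)^{\otimes d}\otimes(\R^J)^{\otimes d}$ with $(\R^s\otimes\R^J)^{\otimes d}$. A product in this space means a tensor product of $d$ vectors from $\R^s\otimes\R^J$. The next lemma follows \cite{BM}, Lemma 3.1 and Proposition 3.2.

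\begin{Lemma}\label{L3.4}
Let $a$ be a tuple of unit vectors. Every $y\in\cT(a)\otimes(\R^J)^{\otimes d}$ is a limit of sums of $J^{d-1}+2^{d-1}J$ products.
\end{Lemma}

\begin{proof}
Let $e_1,\dots,e_J$ be the standard basis of $\R^J$, and put
$$
Z:=\{j\in[J]^d:\ j_1+\dots+j_d\equiv0\ ({\rm mod}\ J)\},\qquad v^i_j:=a^i\otimes e_{j_i}.
$$
Write $y=y^1+\dots+y^d$ with $y^i\in\cT^i(a)\otimes(\R^J)^{\otimes d}$. Deleting any one coordinate maps $Z$ bijectively onto $[J]^{d-1}$. Hence there are $z^i_j\in\R^s\otimes\R^J$ with
\begin{equation}\label{3.4}
y^i=\sum_{j\in Z}v^1_j\otimes\dots\otimes z^i_j\otimes\dots\otimes v^d_j,\qquad\sum_{j\in Z}\|z^i_j\|^2=\|y^i\|^2 .
\end{equation}
For $I\subset[d]$ let $y_I$ be the sum over $j\in Z$ of the products whose $i$th factor is $z^i_j$ for $i\in I$ and $v^i_j$ for $i\notin I$. For any $\tau>0$,
\begin{equation}\label{3.5}
\tau\sum_{j\in Z}\bigotimes_{i=1}^d(v^i_j+\tau^{-1}z^i_j)-\tau y_\emptyset=y+\sum_{|I|\ge2}\tau^{1-|I|}y_I .
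\end{equation}
The first sum on the left has $J^{d-1}$ terms. Further, $y_\emptyset$ is the tensor product of $a^1\otimes\dots\otimes a^d$ with the indicator of $Z$, and this indicator equals
$$
\frac1J\sum_{\nu=1}^J\cos\frac{2\pi\nu(j_1+\dots+j_d)}J .
$$
Expanding the cosines, we write $y_\emptyset$ as a sum of $2^{d-1}J$ products, each of norm at most $J^{d/2-1}$. Now let $\tau\to\infty$ in (\ref{3.5}).
\end{proof}

We return to trigonometric polynomials. Put $\phi_0:=1$, $\phi_k:=\sqrt2\cos kx$ and $\phi_{-k}:=\sqrt2\sin kx$ for $k\ge1$. The functions $\phi_{k_1}(x_1)\cdots\phi_{k_d}(x_d)$, $k\in Q$, form an orthonormal basis of $T(Q)$. By a \emph{line} we mean a line parallel to a coordinate axis. If $Q$ is covered by $M$ lines, then each element of $T(Q)$ is a sum of $M$ pairwise orthogonal products.

\begin{Theorem}\label{T3.1}
Let $\Omega$ be admissible, $D(\Omega)<\infty$, and let $K>0$. Then
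$$
\limsup_{n\to\infty}n^{1-d}R\big(Q_n(\Omega)\cap[-Kn,Kn]^d\big)\le2^{d-1}D(\Omega).
$$
\end{Theorem}

\begin{proof}
Fix $s$, and put $m:=\lceil Kn/s\rceil$ and $J:=2m$. Let $f$ be a polynomial with frequencies in $Q_n(\Omega)\cap[-Kn,Kn]^d$. Write $f=f'+f''$, where $f'$ contains the frequencies with $\min|k_i|\le m$. These frequencies are covered by
\begin{equation}\label{3.6}
d(2m+1)(2sm+1)^{d-2}\le C(d)s^{d-2}m^{d-1}
\end{equation}
lines.

Identify the span of the functions $\phi_{\pm(tm+j)}$, $t\in[s]$, $j\in[m]$, with $\R^s\otimes\R^J$. The first factor corresponds to $t$, and the second to $j$ and the sign. Since the $\psi_i$ are nondecreasing,
$$
f''\in\R^\La\otimes(\R^J)^{\otimes d},\qquad\La:=\{t\in[s]^d:\ (m/n)t\in\Omega\}.
$$
We may assume $\La\ne\emptyset$. This set has the form required in Lemma \ref{L3.3}, and it is closed under decreasing the coordinates. For $t\in\La$ the cube $\prod[t_i-1,t_i]$ lies in $(n/m)\Omega$. Hence, for nonempty $A_i\subset[s]$,
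\begin{align*}
\Big|\La\cap\prod A_i\Big|&\le\Big|\La\cap\prod\{1,\dots,|A_i|\}\Big|\\
&\le\vol\Big(\frac nm\Omega\cap\prod[0,|A_i|]\Big)\le\Big(\frac nm\Big)^{d-1}D(\Omega)\sum|A_i| .
\end{align*}
Thus $D(\La)\le(n/m)^{d-1}D(\Omega)$.

Apply Lemma \ref{L3.3}. Taking the tensor product with the identity does not change the Euclidean norm of an operator. Therefore
\begin{equation}\label{3.7}
\Big\|f''-\sum_{l=1}^Ly_l\Big\|_2\le\ep\|f''\|_2,\qquad y_l:=\sum_{i=1}^d(B^i_l\otimes{\rm Id})f''.
\end{equation}
Lemma \ref{L3.4} applies to each $y_l$. By (\ref{3.1}), the number $L$ is bounded independently of $n$ and $\ep$, and
\begin{equation}\label{3.8}
LJ^{d-1}\le2^{d-1}D(\Omega)n^{d-1}+C(d)s^{d-2}m^{d-1}.
\end{equation}
The remaining $2^{d-1}LJ=O(n)$ products are negligible because $d\ge3$. Since $\ep$ is arbitrary, (\ref{3.6}) and (\ref{3.8}) show that the upper limit in the theorem is at most $2^{d-1}D(\Omega)+C(d)K^{d-1}/s$. Let $s\to\infty$.
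\end{proof}

\noindent{\bf Proof of Theorem \ref{T1.2}.} Let $\Omega\subset[0,K]^d$. The upper bound is Theorem \ref{T3.1}. In (\ref{1.3}) we may assume $a_i\le K$. The ratio is then continuous and tends to zero as $\min a_i\to0$, so the supremum is attained. Theorem \ref{T2.1} gives the lower bound. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T1.1}.} We first compute $D(H)$. Let $a_1\cdots a_d=e^t$. For $t\le0$ the volume of $H\cap\prod[0,a_i]$ is $e^t$. For $t\ge0$ the substitution $y_i=a_ie^{-u_i}$ shows that it equals
$$
e^t\int_t^\infty\frac{u^{d-1}e^{-u}}{(d-1)!}\,du=\sum_{j=0}^{d-1}\frac{t^j}{j!}.
$$
For a fixed $t$ the least value of $\sum a_i$ is $de^{t/d}$. Hence the supremum in (\ref{1.3}) is attained, and $2^{d-1}D(H)=\kappa_d$.

Put $n:=N^{1/d}$. We have $\Gamma(N)\subset Q_n(H)$, and the two sets have the same points with nonzero coordinates. Thus $X_n\subset T(\Gamma(N))$, and Theorem \ref{T2.1} proves both lower bounds.

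Let $K\ge1$. Theorem \ref{T3.1} takes care of $\Gamma(N)\cap[-Kn,Kn]^d$. Through each of the other points of $\Gamma(N)$ draw the line in the direction of a coordinate of largest modulus. This line is determined by its direction and by the vector $k'\in\Z^{d-1}$ of the remaining coordinates, which satisfies
$$
\max(Kn,\bar k'_1,\dots,\bar k'_{d-1})\,\bar k'_1\cdots\bar k'_{d-1}\le n^d .
$$
Define integers $w_j$ by $2^{w_j}\le\bar k'_j<2^{w_j+1}$, and put $z_j:=w_j-\log_2n$ and $\sigma:=-\sum z_j$. The inequality above gives $\sigma\ge\log_2K$ and $z_j\le\sigma$ for all $j$. Hence also $z_j\ge-(d-1)\sigma$. So at most $(dl+d+1)^{d-1}$ vectors $w$ have $l\le\sigma<l+1$, and each of them comes from at most $3^{d-1}2^{-l}n^{d-1}$ vectors $k'$. The number of lines is therefore at most
\begin{equation}\label{3.9}
d\,3^{d-1}n^{d-1}\sum_{l\ge\lfloor\log_2K\rfloor}2^{-l}(dl+d+1)^{d-1}.
\end{equation}
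The sum tends to zero as $K\to\infty$, and the proof is complete. \qed

\section{Function classes. Proofs of Theorems \ref{T1.3} and \ref{T1.4}}

\noindent{\bf Proof of Theorem \ref{T1.3}.} Fix $0<\eta<1$ and define $N_\pm$ by $M=(1\pm\eta)\kappa_dN_\pm^{(d-1)/d}$, so that
\begin{equation}\label{4.1}
N_\pm^{-r}=\big((1\pm\eta)\kappa_d/M\big)^{\frac{rd}{d-1}}.
\end{equation}
For large $M$ we have $M\ge R(\Gamma(N_+))$, and Theorem \ref{T2.1} applies with $\Omega=H$ and $n=N_-^{1/d}$. Define $S:X_n\to X_n$ by
$$
F_r*Sf=N_-^{-r}f .
$$
The Fourier coefficients of $F_r$ have moduli $(\bar k_1\cdots\bar k_d)^{-r}$, so $\|Sf\|_2\le\|f\|_2$.

(i) The Fourier projection onto $T(\Gamma(N_+))$ has its range in the closure of $\Sigma_M$, and its error on $W^r_2$ is at most $N_+^{-r}$. Conversely, let $A$ be any linear operator with range in the closure of $\Sigma_M$. By Remark \ref{R2.1}, the map $PA:X_n\to X_n$ is not onto. Hence $PAf=0$ for some $f\in X_n$ with $\|f\|_2=1$. Then $N_-^{-r}f\in W^r_2$ and $\|f-Af\|_2\ge\|P(f-Af)\|_2=1$. We obtain
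$$
N_-^{-r}\le\Th^{\rm lin}_M(W^r_2)_2\le N_+^{-r},
$$
and (i) follows from (\ref{4.1}), since $\eta$ is arbitrary.

(ii) For the function $f$ from Theorem \ref{T2.1} we have $N_-^{-r}f\in W^r_\infty$. Thus
$$
\Th_M(W^r_q)_p\ge\Th_M(W^r_\infty)_1\ge e^{-C(d)/\eta}N_-^{-r}.
$$
The choice $\eta=1/(2\sqrt r)$ gives the lower bound.

For the upper bound it suffices, by monotonicity of the norms, to treat $1<p=q<\infty$. We use the following consequence of the Marcinkiewicz multiplier theorem (see \cite{DTU}). If $\lambda$ is smooth on $[1,\infty)^d$ and $|(\prod_{i\in I}y_i\partial_i)\lambda|\le1$ for all $I\subset[d]$, then the multiplier $\lambda(\bar k_1,\dots,\bar k_d)$ has norm at most $C(d,p)$ in $L_p$.

Fix $\omega\in C^\infty(\R)$ with $\omega(u)=0$ for $u\le-1$ and $\omega(u)=e^{-u}$ for $u\ge0$. Put
$$
\lambda(y):=N_+^{-r}\,\omega\big(r\ln(y_1\cdots y_d/N_+)\big).
$$
The corresponding multiplier has norm at most $C(d,p)r^dN_+^{-r}$. By the M.~Riesz theorem, the multiplier $\prod_j\exp(-\frac{i\pi r}2\operatorname{sign}k_j)$ is bounded in $L_p$ uniformly in $r$. Outside $\Gamma(N_+)$ the product of these two multipliers equals $\hat F_r(k)$. Hence each function in $W^r_p$ is within $C(d,p)r^dN_+^{-r}$ of $T(\Gamma(N_+))$ in $L_p$. It remains to apply (\ref{1.2}) and (\ref{4.1}) with $\eta=1/(2r)$. \qed

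\medskip
\noindent{\bf Proof of Theorem \ref{T1.4}.} Let $\Delta:=\{y\in[0,\infty)^d:\sum y_i\le1\}$ and $Q_n:=Q_n(\Delta)$. By the Brunn--Minkowski inequality, $\vol(\Delta\cap\prod[0,a_i])^{1/d}$ is a concave function of $(a_1,\dots,a_d)$. It is also symmetric, so in (\ref{1.3}) we may take $a_1=\dots=a_d$. The inclusion--exclusion formula then gives $D(\Delta)=\mu_d$.

Fix $0<\eta<1$ and define $n_\pm$ by $M=(1\pm\eta)2^{d-1}\mu_dn_\pm^{d-1}$. For $f\in A^h$, a shift of the contour of integration gives $|\hat f(k)|\le e^{-h\|k\|_1}$. By Theorem \ref{T1.2} and (\ref{1.2}), for large $M$,
$$
\Th_M(A^h)_\infty\le\sum_{\|k\|_1>n_+}e^{-h\|k\|_1}\le C(d,h)\,n_+^{d-1}e^{-hn_+}.
$$
On the other hand, $|Q_n|^{-1/2}e^{-hn}T(Q_n)_\infty\subset A^h$ by the Cauchy--Schwarz inequality. Theorem \ref{T2.1} therefore gives
$$
\Th_M(A^h)_1\ge e^{-C(d)/\eta}|Q_{n_-}|^{-1/2}e^{-hn_-}.
$$
Take logarithms, let $M\to\infty$, and then let $\eta\to0$. \qed

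\section{Upper bounds with bounded factors}

We first show that the cancellation in Lemma \ref{L3.4} can be carried out with small products.

\begin{Lemma}\label{L5.1}
Let $a$ be a tuple of unit vectors, and let $y=y^1+\dots+y^d$, where $y^i\in\cT^i(a)\otimes(\R^J)^{\otimes d}$ and $\|y^i\|\le1$. There are products $g_1,\dots,g_M$ such that, with $C=C(d)$,
$$
M\le J^{d-1}+CJ^{d-9/8},\qquad\sum_\nu\|g_\nu\|\le CJ^{d-9/8},\qquad\Big\|y-\sum_\nu g_\nu\Big\|\le CJ^{-1/8}.
$$
\end{Lemma}

\begin{proof}
Put $\theta:=J^{1/16-(d-1)/2}$. In (\ref{3.4}) there are at most $d\theta^{-2}=dJ^{d-9/8}$ pairs $(i,j)$ with $\|z^i_j\|>\theta$. The corresponding products have norms at most $1$. We include them among the $g_\nu$ and replace these $z^i_j$ by zero.

To the rest we apply (\ref{3.5}) with $\tau=J^{-1/4}\ge\theta$. The left-hand side consists of $J^{d-1}$ products of norm at most $2^d\tau$ and $2^{d-1}J$ products of norm at most $\tau J^{d/2-1}$. This gives the first two inequalities.

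Let $|I|=l\ge2$. Group the terms of $y_I$ according to $(j_i)_{i\notin I}$. We get $J^{d-l}$ mutually orthogonal groups of $J^{l-1}$ terms each. Since $d\ge3$,
\begin{align*}
\tau^{1-l}\|y_I\|&\le\tau^{1-l}J^{(d-l)/2}J^{l-1}\theta^l
=J^{\frac l{16}+\frac{l-1}4-\frac{(l-1)(d-2)}2}\\
&\le J^{\frac l{16}-\frac{l-1}4}\le J^{-1/8}.
\end{align*}
Summing over $I$ gives the third inequality.
\end{proof}

\begin{Theorem}\label{T5.1}
For all $r>0$ and $b>0$,
$$
\Th^b_M(W^r_2)_2\le(1+o(1))(\kappa_d/M)^{\frac{rd}{d-1}},\qquad M\to\infty .
$$
\end{Theorem}

\begin{proof}
Let $f\in W^r_2$, $f\ne0$. Any product of norm at most $b^d\|f\|_2$ is allowed in $\Th^b_M(f)_2$ after a rescaling of its factors. A larger product can be divided into equal parts. Hence a sum of products $g_1,\dots,g_{M'}$ can be written with at most
\begin{equation}\label{5.1}
M'+b^{-d}\|f\|_2^{-1}\sum_\nu\|g_\nu\|_2
\end{equation}
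allowed products.

Fix $\eta>0$. We repeat the construction of Section 3 with $\Omega=H$. Choose $K$, and then $s$, so that for large $n$ the sum of the bounds (\ref{3.6}), (\ref{3.8}) and (\ref{3.9}) is at most $(\kappa_d+\eta)n^{d-1}$. The Fourier projection of $f$ onto $T(\Gamma(n^d))$ differs from $f$ by at most $n^{-rd}$. Write this projection as $f'+f''$, where $f''$ contains the frequencies with $m<|k_i|\le Kn$ for all $i$.

The frequencies of $f'$ lie on the lines counted in (\ref{3.6}) and (\ref{3.9}). The corresponding products can be taken orthogonal, so the sum of their norms is $O(n^{(d-1)/2})\|f\|_2$. Further,
$$
\|f''\|_2\le\|f\|_2,\qquad\|f''\|_2\le m^{-rd}\le(s/K)^{rd}n^{-rd}.
$$
Use (\ref{3.7}) with $\ep=\eta(K/s)^{rd}$. There are only finitely many sets $\La\subset[s]^d$, so the maps $B^i_l$ can be chosen with norms bounded independently of $n$. Apply Lemma \ref{L5.1} to each $y_l$, after division by a constant multiple of $\|f''\|_2$.

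Altogether we obtain at most $(\kappa_d+\eta)n^{d-1}+O(n^{d-9/8})$ products. The sum of their norms is $O(n^{d-9/8})\|f\|_2$, and their sum differs from $f$ by at most $(1+\eta+O(n^{-1/8}))n^{-rd}$. The implied constants do not depend on $f$ or $n$. By (\ref{5.1}), for large $n$ and $M\ge(\kappa_d+2\eta)n^{d-1}$,
$$
\Th^b_M(W^r_2)_2\le(1+2\eta)n^{-rd}.
$$
Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\noindent{\bf Open problems.} For a fixed $r$ we have not found the exact constant for nonlinear approximation of $W^r_2$. For $r\ge1$, Theorem \ref{T1.3} places the limit points of $(M/\kappa_d)^{rd/(d-1)}\Th_M(W^r_2)_2$ in $[e^{-C\sqrt r},1]$, and we do not know whether the limit exists. We also do not know whether Theorem \ref{T1.4} holds for $\Th^b_M$. That would require an exponentially small relative error, which Lemma \ref{L5.1} does not provide.

\end{document}
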